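# The Minimax Regret of Constrained Performative Prediction with Heterogeneous Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan and Cao (2023) study performative prediction under inequality constraints when the data follow $Z=Z_0+A\theta$ and each round includes one uncharged probe. They give $O(\sqrt T)$ bounds on regret and constraint violation. We show that the room for improvement depends on whether all individuals share the same response matrix $A$. Suppose that $A$ deviates from its population mean by at most $\tau$ in $L^p$ and that the data have dimension $k$. For fixed decision dimension and $2\le p<\infty$, the minimax regret has order
$$\ln T+\tau^2\min\{\sqrt T,\ k^{1-2/p}T^{1/p}\}.$$
The same holds for $p=\infty$ up to logarithms. The upper bound has no constraint violation, while the lower bound permits any violation. Thus $\sqrt T$ improves to $\ln T$ for identical responses, but no dimension-free improvement survives any fixed amount of bounded heterogeneity. We also obtain the sharp rate $d\sqrt T$ in the decision dimension $d$. At that rate, full samples are no more useful than noisy loss values.

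## 1 Introduction

In stochastic optimization with a fixed data distribution, every sample yields an unbiased gradient, and strong convexity gives logarithmic regret. In *performative prediction* (Perdomo et al., 2020), the distribution reacts to the decision. Part of the gradient then describes how the data move, which a single sample does not show.

The usual remedy is a structural model. For location families $Z=Z_0+A\theta$, one estimates $A$ and substitutes it into the gradient (Miller et al., 2021). Yan and Cao (2023) combine this idea with a primal-dual method to handle inequality constraints. Their framework asks for an accumulated squared gradient error of $O(\sqrt T)$, and they propose it for other distribution maps as well.

A location family requires every borrower, driver or customer to react identically. A natural relaxation gives each individual a matrix of their own. The risk remains smooth and strongly convex, and the gradient formula is unchanged. However, each individual is observed only once, so the individual matrices stay hidden. This raises two questions: *Is $\sqrt T$ regret necessary when probing is free? How much does linearity help if the coefficients vary across the population?* Our contributions are as follows.

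- **A lower bound.** We construct populations with bounded data and uniformly small responses on which every algorithm has regret $\Omega(\sqrt T)$, wherever it probes. The loss is an asymmetric squared loss, and each individual changes at most one feature.
- **The minimax rate.** A matching algorithm determines the dependence on the horizon, the data dimension, and the size and tails of the heterogeneity (Theorem 1). In fixed dimension, $p$ moments give regret $T^{1/p}$. For bounded responses, the regret grows linearly in $k$, up to logarithms, until $k$ reaches $\sqrt T$.
- **Optimality of derivative-free methods.** With $d$ decision variables, the construction gives $\Omega(d\sqrt T)$. This is attained by a method that uses only loss values (Theorem 2).

### 1.1 Related Work

Miller et al. (2021) prove convexity of the risk for location-scale families. These contain our model: take the centered pair $(Z_0,A)$ as the base vector and pad the observation with zeros. For location families, their two-stage method has excess risk $O(1/n)$ from $n$ samples, so the logarithmic rate at $\tau=0$ is expected. Beyond location families, they use derivative-free methods with $\widetilde O(d^2/\Delta^2)$ samples for accuracy $\Delta$. We show that this cannot be improved in general, apart from logarithms.

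Jagadeesan et al. (2022) obtain $\widetilde O(\sqrt T)$ regret for location families when exploration is charged. Du et al. (2026) examine individual-specific response matrices experimentally. Farina and Perdomo (2026) prove lower bounds on the deployments needed for stability, whereas ours concern optimality.

Lower bounds for noisy function values are due to Polyak and Tsybakov (1990) and Shamir (2013); see also Akhavan et al. (2020). They do not cover a learner that knows the loss and sees whole samples from a linear response model. Our model is a random coefficient regression, for which estimation of the coefficient distribution is well studied (Beran and Hall, 1992; Gaillac and Gautier, 2019).

Several of our tools have precedents. Lemma 1 is a Fourier construction in the spirit of tomographic ghosts (Louis, 1981), and we combine it with the standard hybrid argument. The role of dimension was suggested by the failure of smooth approximation in Hilbert space (Nemirovskii and Semenov, 1973). The algorithm uses high-order differences as in Polyak and Tsybakov (1990) and randomized telescoping as in Rhee and Glynn (2015).

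## 2 Problem Setup

A *population* is an unknown joint law of $(Z_0,A)\in\mathbb R^k\times\mathbb R^{k\times d}$. A query at $\theta\in\mathbb R^d$ draws a fresh pair and reveals only $Z=Z_0+A\theta$. Given a known loss $\ell$ and known constraints $\mathbf g$, the goal is to minimize
$$\mathrm{PR}(\theta)=\mathbb E\,\ell(\theta;Z_0+A\theta)\quad\text{over}\quad K=\{\theta\in\Theta:\mathbf g(\theta)\preceq\mathbf 0\}.$$
Let $\theta_{\rm PO}$ be the minimizer.

We use the sampling budget and accounting of Yan and Cao. The learner may make $\lceil\sqrt T\rceil$ initial queries. In round $t$ it queries its decision $\theta_t\in\Theta$ and one *probe*, which may be any point of $\mathbb R^d$. All choices may be adaptive and randomized. Only the decisions are charged:
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(\mathbb E\,\mathrm{PR}(\theta_t)-\mathrm{PR}(\theta_{\rm PO})\big),\qquad \mathrm{Vio}_i(T)=\sum_{t=1}^T g_i(\theta_t).$$

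We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|X\|_{L^p}$ for the $L^p$ norm of $\|X\|$. Heterogeneity is measured by a known bound $\|A-\mathbb EA\|_{L^p}\le\tau$. We also set
$$Q_d=[-d^{-1/2},d^{-1/2}]^d,\qquad \psi_t=\min\{\sqrt t,\ k^{1-2/p}t^{1/p}\}.$$

**Example 1 (Downside Risk).** Let $z$ list the deviations of $k$ costs from their targets, and let $z_+$ be its coordinatewise positive part. Define $\mathsf h(x)=x^2/2$ for $0\le x\le3$ and $\mathsf h(x)=3x-9/2$ for $x>3$. Set
$$\ell(\theta;z)=\tfrac12\|\theta\|^2+F(z),\qquad F(z)=\mathsf h(\|z\|)+\mathsf h(\|z_+\|).\tag{1}$$
For $\|z\|\le3$, $F$ is a squared loss that counts overruns twice. Each summand of $F$ is the Moreau envelope of three times the distance to a convex set. Hence $F$ is convex, $\|\nabla F\|\le6$, and $\nabla F$ is 2-Lipschitz. All our polynomial lower bounds use this loss.

## 3 Hard Instances and a Matching Algorithm

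### 3.1 Relay Construction

We want two populations whose risks have different slopes at the origin, although their samples look alike at every query. We start with a signed measure on straight-line motions whose projection keeps a fixed shape and changes only in amplitude.

**Lemma 1 (Standing Wave).** *Let $\rho(w)\propto(1+w^2)^{-\bar p}$ be a probability density, with $\bar p\ge12$, and let $\lambda(w,a)=\frac14\rho(w)\mathbf 1\{|a|\le2\}$. There exist*

- *an odd function $q$ with $|q|\le\rho$ and $\int_0^\infty w^2q(w)\,dw\ne0$,*
- *a smooth function $b$ with $|b|\le1$ and $b'(0)>0$, and*
- *a function $\nu(w,a)$, odd in $a$, with $|\nu|\le\lambda$,*

*such that $\int\nu(z-ay,a)\,da=b(y)q(z)$ for all $y,z\in\mathbb R$.*

The proof is in Appendix A. Put $\rho_\pm=\rho\pm q/2$ and $\Pi_\pm=\rho_\pm^{\otimes n}$. We define the following measures on pairs $(w,a)\in\mathbb R^n\times\mathbb R^n$.

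- Under $S$, we have $w\sim\frac12(\Pi_++\Pi_-)$ and $a=0$.
- Under $H_j$, the pairs $(w_i,a_i)$ are independent and $(w_j,a_j)\sim\lambda$. For $i\ne j$ we have $a_i=0$, with $w_i\sim\rho_+$ if $i<j$ and $w_i\sim\rho_-$ if $i>j$.
- The signed measure $N_j$ is the same product as $H_j$, with $\nu$ in place of $\lambda$.

Let $H=\frac1n\sum_jH_j$ and $N=\sum_jN_j$, so that $|N|\le nH$. For a measure $M$, let $M^y$ denote the density of its image under $(w,a)\mapsto w+ay$. Since $q=\rho_+-\rho_-$, the projections telescope:
$$N^y=b(y)\sum_{j=1}^n\rho_+^{\otimes(j-1)}\otimes q\otimes\rho_-^{\otimes(n-j)}=b(y)(\Pi_+-\Pi_-).\tag{2}$$
In particular, $|N^y|\le2S^y$. The $n$ groups pass mass along like a relay, and only the two ends are visible. After the data are rescaled by $n^{-1/2}$, the transfer happens $\sqrt n$ times faster than any individual moves.

For $0<m\le1/2$ and $|s|\le m/(2n)$, define
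$$P_s=(1-m)S+mH+sN\ \ge\ \tfrac12S+\tfrac m2H.\tag{3}$$
This is a probability measure, because $N$ is odd in $a$. We use three parameter choices, with small constants $\sigma>0$ and $0<\delta\le1/4$.

| Case | $D$ | $n$ | $m$ | $v$ | $\bar p$ |
|---|---|---|---|---|---|
| I ($p<\infty$) | $1$ | $\min\{k,\lfloor\sqrt T\rfloor\}$ | $n/(2\sqrt T)$ | $\tau m^{-1/p}/4$ | $\max\{12,p\}$ |
| II ($p=\infty$) | $1$ | $\min\{k,\lfloor\sqrt T\rfloor\}$ | $1/2$ | $\tau/4$ | $12$ |
| III ($T\ge d^4$, $k\ge\sqrt T/d$) | $d$ | $\lfloor\sqrt T/d\rfloor$ | $1/2$ | $\sqrt d/2$ | $12$ |

Let $O=\emptyset$ in Case I and $O=\{\sigma^2\|w\|^2>n\}$ otherwise. With $\epsilon=\delta D/\sqrt T$, all three cases satisfy
$$D\le n\le 2m\sqrt T/D,\qquad \epsilon\le m/(2n),\qquad mv^2\le D/8.\tag{4}$$

The hard populations are indexed by $\mathbf s\in\{\pm\epsilon\}^D$. Draw $I$ uniformly from $\{1,\dots,D\}$, draw $(w,a)\sim P_{s_I}$, and set
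$$Z_0=\sigma n^{-1/2}w\,\mathbf 1_{O^c},\qquad V=va\,\mathbf 1_{O^c},\qquad A=Ve_I^\top.\tag{5}$$
The remaining $k-n$ data coordinates are zero.

### 3.2 Algorithm Design for Heterogeneous Responses

The algorithm substitutes an estimate of $\mathbb EA$ into the gradient and corrects for heterogeneity by numerical differentiation. For the correction, it splits the loss into scales and uses a different step at each scale.

**Multiscale Differentiation:** Bernstein's inequality states that $|P'(0)|\le r\max_{[-1,1]}|P|$ for polynomials of degree at most $r$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu_r$ on $[-1,1]$ with total variation $\|\mu_r\|\le r$ such that $\int P\,d\mu_r=P'(0)$ for all these polynomials. Write $d\mu_r=\varsigma\,d|\mu_r|$ with $\varsigma=\pm1$.

Given $0<h\le1$, draw $U\sim|\mu_r|/\|\mu_r\|$ and an independent level $L$ with $\mathbb P(L=j)=2^{-j-1}$ for $j\ge0$. Set
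$$u=2^{-L}hU,\qquad \omega=2\cdot4^L\|\mu_r\|\,\varsigma(U)/h.\tag{6}$$
For $\Phi:\mathbb R^k\to\mathbb R$, let $\Phi_{-1}=0$ and $\Phi_j(z)=\mathbb E\,\Phi(z+2^{-j}k^{-1/2}\Xi)$ for $j\ge0$, where $\Xi\sim\mathcal N(0,I_k)$.

**Parameters:** For finite $p$, choose $\alpha_t\in\{2,p\}$ with $\psi_t=k^{1-2/\alpha_t}t^{1/\alpha_t}$, and put
$$r_t=\lceil\alpha_t\rceil,\qquad \tau_t=\tau+\sqrt{12d}\,(p/t)^{1/4},\qquad h_t^2=\min\Big\{1,\frac{r_t}{4e\tau_t^2\psi_t}\Big\}.$$

**Algorithm 1.** Start at $\theta_1\in K$. Each iteration $t=1,\dots,\lceil T/2\rceil$ takes two rounds.

1. Play $\theta_t$. Probe at $o_t$, uniform on $\{\pm e_1,\dots,\pm e_d\}$, and observe $Z_t''$.
2. Let $\widehat A_t$ be the projection of $\frac dt\sum_{l\le t}Z_l''o_l^\top$ onto the Frobenius unit ball.
3. Play $\theta_t$ again and observe $Z_t$. Draw $i$ uniformly from $\{1,\dots,d\}$, and draw $(L,u,\omega)$ from (6) with $r_t,h_t$. Probe at $\theta_t+ue_i$ and observe $Z_t'$.
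4. With $\Phi=\ell(\theta_t;\cdot)-\ell(\theta_t;0)$, compute
$$G_t=\nabla_\theta\ell(\theta_t;Z_t)+\widehat A_t^\top\nabla_z\ell(\theta_t;Z_t)+d\,\omega\,(\Phi_L-\Phi_{L-1})(Z_t'-u\widehat A_te_i)\,e_i.$$
5. Set $\theta_{t+1}=\mathrm{Proj}_K(\theta_t-\frac2tG_t)$.

## 4 Regret Analysis

We first analyze the hard instances, then the algorithm, and finally combine the two. The problem class is defined by three assumptions.

**Assumption 1 (Feasible Set).** The set $\Theta$ is closed, convex and contained in the unit ball. The function $\mathbf g$ is convex and Lipschitz, and $K\supseteq\varrho Q_d$ for some $\varrho\in(0,1]$.

**Assumption 2 (Loss).** On $\{\|\theta\|\le2\}\times\mathbb R^k$, the function $\ell-\frac12\|\theta\|^2$ is jointly convex. The gradient $\nabla\ell$ is $\beta$-Lipschitz and bounded by $\beta$, for a fixed $\beta\ge8$.

**Assumption 3 (Population).** We have $\|Z_0\|_{L^p}\le1$, $\|\mathbb EA\|\le1$ and $\|A-\mathbb EA\|_{L^p}\le\tau$, where $p\in[2,\infty]$ and $\tau\in[0,1]$.

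Assumption 2 makes $\mathrm{PR}$ 1-strongly convex. The minimax regret is
$$\mathcal R(T)=\sup_{\ell}\ \inf_{\text{algorithm}}\ \sup_{\text{population}}\ \mathrm{Reg}(T),$$
with no restriction on constraint violation.

In the next two lemmas, $\sigma$ is a sufficiently small constant. Both $\sigma$ and the constants $c,C>0$ depend only on $\bar p$.

**Lemma 2 (Information per Sample).** *If $\mathbf s$ and $\mathbf s'$ differ in one coordinate, then at every query $\theta\in\mathbb R^d$ the two sample laws have Kullback–Leibler divergence at most $C\delta^2/T$.*

**Lemma 3 (Separation of Optima).** *Under loss (1), the minimizer of $\mathrm{PR}$ over $\mathbb R^d$ for population $\mathbf s$ is $(x_{s_1},\dots,x_{s_D},0,\dots,0)$. For $v>0$, the numbers $x_\epsilon$ and $x_{-\epsilon}$ have opposite signs and satisfy*
$$c\,\delta v\sqrt{n/T}\le|x_{\pm\epsilon}|\le C\delta T^{-1/4}.$$

Appendix B proves both lemmas. The next two are standard in kind (compare Hazan and Kale, 2014), and Appendix C proves the versions needed here.

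**Lemma 4 (Logarithmic Floor).** *For $T\ge8$, we have $\mathcal R(T)\ge c\ln T$, where $c>0$ depends only on $d$ and $\varrho$.*

**Lemma 5 (Inexact Gradients).** *Let $\theta_t$ follow Step 5 with arbitrary square-integrable $G_t$. Suppose $\theta_t$ is $\mathcal F_t$-measurable, and let $B_t=\mathbb E[G_t\mid\mathcal F_t]-\nabla\mathrm{PR}(\theta_t)$. Then, for every $T'$,*
$$\sum_{t\le T'}\big(\mathbb E\,\mathrm{PR}(\theta_t)-\mathrm{PR}(\theta_{\rm PO})\big)\le\sum_{t\le T'}\Big(\frac{\mathbb E\|G_t\|^2}{t}+\mathbb E\|B_t\|^2\Big).$$

**Lemma 6 (Gradient Approximation Error).** *In Algorithm 1, let $\mathcal F_t$ be the history through Step 2 of iteration $t$. With $C$ depending only on $d$ and $\beta$,*
$$\mathbb E\|G_t\|^2\le C(p^2+p\,\tau_t^2\psi_t),\qquad \mathbb E\|B_t\|^2\le C\tau_t^2\psi_t/t.$$

Appendix D proves Lemma 6. The lemmas together give our main results, proved in Appendix E.

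> **Theorem 1.** *Under Assumptions 1–3, for all $T\ge8$ and $k\ge1$,*
> $$c\,(\ln T+\tau^2\psi_T)\ \le\ \mathcal R(T)\ \le\ C\min\{p,\ln T\}^2\,(\ln T+\tau^2\psi_T).$$
> *Here $c>0$ depends only on $d,\varrho,p$, and $C$ only on $d,\beta$. The upper bound is attained with every decision feasible.*

> **Theorem 2.** *Replace Assumption 3 by $\mathbb E\|Z_0\|^2\le1$ and $\mathbb E[A^\top A]\preceq I_d$. For $T\ge\max\{8,d^4\}$ and $k\ge\sqrt T/d$,*
> $$c\,d\sqrt T\le\mathcal R(T)\le C\,d\sqrt T,$$
> *where $c,C>0$ depend only on $\varrho,\beta$. The hard instances have $\|Z\|\le2$ at every $\theta\in Q_d$. The upper bound uses feasible decisions and only loss values.*

**Remark 1.** Assumption 3 for any $p$ implies Assumption 3 for $p=2$. Hence, if $\tau=0$ or $k\ge\sqrt T$, the rate is $\ln T+\tau^2\sqrt T$ up to constants even for $p=\infty$.

**Remark 2.** Yan and Cao require the loss to be both Lipschitz and strongly convex in $z$, which is possible only on a bounded data range. They also require $\gamma_\theta\gamma_Z>\beta_\times^2$ for the two strong convexity constants. As in Miller et al., we read $\beta_\times$ as the Lipschitz constant of $\nabla_\theta\ell$ in $z$. Case II meets these conditions with $\|Z\|\le2$, $\gamma_\theta=\gamma_Z=1$ and $\beta_\times=0$, and its gradient variance is bounded by an absolute constant. Its only departure from their model is that $A$ is random.

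**Remark 3.** With a binding constraint, the lower bound applies to regret plus violation. In Case I or II, take $d\ge2$, let $\Theta$ be the unit ball, let $g(\theta)=e_2^\top\theta-\frac12$, and subtract $\frac32e_2^\top\theta$ from (1). Then
$$\mathrm{PR}(\theta)-\mathrm{PR}(\theta_{\rm PO})+g(\theta)\ge\tfrac12(e_1^\top\theta-x_{s_1})^2.$$
The same proof gives $\mathrm{Reg}(T)+\mathbb E\,\mathrm{Vio}(T)\ge c\tau^2\psi_T$.

**Remark 4.** The lower bound argument applies to any function of the observed data. In the setting of Theorem 2, every final output therefore has worst-case excess risk $\Omega(d/\sqrt T)$. For small $\Delta$ and unrestricted data dimension, location-scale families thus require $\Omega(d^2/\Delta^2)$ samples to reach accuracy $\Delta$.

## 5 Conclusions

In the model of Yan and Cao, the optimal regret is logarithmic. Once responses vary across individuals, their $\sqrt T$ rate is the best possible without restricting the data dimension, and Theorem 1 describes the transition between the two rates. Two gaps remain. For $p=\infty$ and $k<\sqrt T$, our bounds differ by up to a factor $\ln^2T$. We have also determined the dependence on $d$ only in the regime of Theorem 2.

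## References

- A. Akhavan, M. Pontil, A. Tsybakov (2020). Exploiting higher order smoothness in derivative-free optimization and continuous bandits. *NeurIPS*.
- R. Beran, P. Hall (1992). Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.*
- S. Du, M. Xie, R. Dong (2026). Trust-region optimization for performative prediction without response modeling. arXiv:2611.31492.
- G. Farina, J. C. Perdomo (2026). Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065.
- A. Flaxman, A. Kalai, H. B. McMahan (2005). Online convex optimization in the bandit setting. *SODA*.
- C. Gaillac, E. Gautier (2019). Adaptive estimation in the linear random coefficients model when regressors have limited variation. arXiv:1905.06584.
- R. Gill, B. Levit (1995). Applications of the van Trees inequality. *Bernoulli*.
- E. Hazan, S. Kale (2014). Beyond the regret minimization barrier. *JMLR*.
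- M. Jagadeesan, T. Zrnic, C. Mendler-Dünner (2022). Regret minimization with performative feedback. *ICML*.
- A. K. Louis (1981). Ghosts in tomography: the null space of the Radon transform. *Math. Methods Appl. Sci.*
- J. Miller, J. C. Perdomo, T. Zrnic (2021). Outside the echo chamber: optimizing the performative risk. *ICML*.
- A. Nemirovskii, S. Semenov (1973). On polynomial approximation of functions on Hilbert space. *Mat. Sbornik*.
- J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt (2020). Performative prediction. *ICML*.
- B. Polyak, A. Tsybakov (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.*
- C.-H. Rhee, P. Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.*
- O. Shamir (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.
- W. Yan, X. Cao (2023). Zero-regret performative prediction under inequality constraints. *NeurIPS*; arXiv:2309.12618.

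## Appendix A. Proof of Lemma 1

Take a nonzero smooth $\chi\ge0$ with compact support in $(1,2)$. Define
$$q(z)=\int\chi(\xi)\sin(\xi z)\,d\xi,\qquad b=q,\qquad \nu(w,a)=\frac{\operatorname{sgn}a}{2}\int\xi\,\chi(\xi)\,\chi(\xi|a|)\cos(\xi w)\,d\xi.$$
The function $\nu$ vanishes for $|a|>2$. Repeated integration by parts shows that $q$ and $\nu$ decay faster than any power of $w$, uniformly in $a$. Multiplying $\chi$ by a small constant therefore gives $|q|\le\rho$, $|b|\le1$ and $|\nu|\le\lambda$. Also $b'(0)=\int\xi\chi(\xi)\,d\xi>0$.

Pairing $a$ with $-a$ and then substituting $\eta=\xi a$ gives
$$\int\nu(z-ay,a)\,da=\int\!\!\int_0^\infty\xi\,\chi(\xi)\chi(\xi a)\sin(\xi z)\sin(\xi ay)\,da\,d\xi=q(z)b(y).$$

Finally, $q=R'''$ for the Schwartz function $R(z)=\int\xi^{-3}\chi(\xi)\cos(\xi z)\,d\xi$. Integration by parts gives $\int_0^\infty w^2q(w)\,dw=-2R(0)<0$. ∎

## Appendix B. Proofs of Lemmas 2 and 3

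Under $\Pi_\pm$ and under each $H_j$, the $w_i$ are independent with densities at most $\frac32\rho$. Their twelfth moments are therefore uniformly bounded. Hence $\|w\|^2$ has mean at most $Cn$ and sixth central moment at most $Cn^3$. For small $\sigma$, Markov's inequality gives
$$S(O)+H(O)\le C\sigma^{12}n^{-3}.\tag{7}$$

### B.1 Proof of Lemma 2

Let $\mathbf s$ and $\mathbf s'$ differ in coordinate $i$, and put $y_l=v\sqrt n\,e_l^\top\theta/\sigma$. The rescaled observation $\sqrt nZ/\sigma$ equals $w+ay_I$ on $O^c$ and zero on $O$. The set $O$ depends only on $w$, and $N$ is odd in $a$, so $N(O)=0$. The atom at zero thus has the same mass under both populations.

For $M\in\{S,H,N\}$, split $M^{y_i}=M_{\rm in}+M_{\rm out}$ into the contributions of $O^c$ and $O$. The function $S_{\rm in}$ does not depend on $y_i$, because $a=0$ under $S$. By (3), the densities $f,f'$ of the continuous parts of the two laws satisfy
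$$f\ge\tfrac12S_{\rm in}+\tfrac{m}{2D}H_{\rm in},\qquad |f-f'|=\tfrac{2\epsilon}{D}|N_{\rm in}|.$$

Let $E=2S_{\rm out}+nH_{\rm out}$. From $|N|\le nH$ and (2),
$$|N_{\rm in}|\le nH_{\rm in},\qquad |N_{\rm in}|\le|N^{y_i}|+|N_{\rm out}|\le2S_{\rm in}+E.$$
Where $E\le2S_{\rm in}$, these bounds give $N_{\rm in}^2/f\le32S_{\rm in}$. Elsewhere $N_{\rm in}^2\le2E\cdot nH_{\rm in}$, so $N_{\rm in}^2/f\le4DnE/m$. Therefore
$$\int\frac{N_{\rm in}^2}{f}\le32+\frac{4Dn}{m}\big(2S(O)+nH(O)\big)\le C.$$
For the last step, either $O$ is empty, or $m=1/2$ and we use (7) with $D\le n$.

Thus $\mathrm{KL}\le\chi^2\le C\epsilon^2/D^2=C\delta^2/T$. ∎

### B.2 Proof of Lemma 3

The risk separates across coordinates. Coordinate $i>D$ contributes $x^2/2$, and coordinate $i\le D$ contributes $\phi_{s_i}(x)$, where
$$\phi_s(x)=\frac{x^2}{2}+\frac1D\int F(Z_0+Vx)\,dP_s.$$
Since $N$ is odd in $a$, we have $P_s(a\ne0)=m$. Also $\|V\|\le2v$. Hence $\phi_s$ is 1-strongly convex, and by (4) its derivative has Lipschitz constant at most $1+8mv^2/D\le2$.

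The measures $S$ and $H$ are invariant under $a\mapsto-a$, so
$$\phi_s'(0)=sJ/D,\qquad J=\int V^\top\nabla F(Z_0)\,dN.$$

To compute $J$, first ignore the truncation in (5). By (2),
$$\int F(\sigma n^{-1/2}w+vax)\,dN=b\Big(\frac{v\sqrt n\,x}{\sigma}\Big)\Gamma,\qquad \Gamma=\int F(\sigma n^{-1/2}w)\,d(\Pi_+-\Pi_-).\tag{8}$$
We have $\big|F(z)-\frac12\|z\|^2-\frac12\|z_+\|^2\big|\le\|z\|^4$, and $\int w^2q=0$ because $q$ is odd. Therefore, uniformly in $n$,
$$\Gamma=\frac{\sigma^2}{2}\int_0^\infty w^2q(w)\,dw+O(\sigma^4).$$

Now differentiate (8) at $x=0$. By (7), the truncation changes the result by at most $12vnH(O)\le Cv\sigma^{12}$. Thus
$$J=v\sqrt n\,\Big(\frac{\sigma\,b'(0)}{2}\int_0^\infty w^2q(w)\,dw+O(\sigma^3)\Big).$$
Fixing $\sigma$ small gives $cv\sqrt n\le|J|\le Cv\sqrt n$.

The minimizer $x_s$ of $\phi_s$ has the sign of $-sJ$ and satisfies $\frac12|\phi_s'(0)|\le|x_s|\le|\phi_s'(0)|$. The lemma follows from $\epsilon/D=\delta/\sqrt T$ and $v^2n\le\sqrt T/4$, which is a consequence of (4). ∎

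## Appendix C. Proofs of Lemmas 4 and 5

### C.1 Proof of Lemma 4

Take $A=0$, and let $Z_0\in\{\pm e_1\}$ have mean $\mu e_1$, where $|\mu|\le\varrho/(2\sqrt d)$. With $x=e_1^\top\theta$, use the loss $\ell=\|\theta\|^2+\mathsf h(\|z-xe_1\|)$, which satisfies Assumption 2. The optimum is $\mu e_1/3$, and the excess risk on $\Theta$ is at least $(3x-\mu)^2/6$.

Give $\mu$ a smooth prior that vanishes at the endpoints and has finite Fisher information $I_0$. Each sample has Fisher information $1/(1-\mu^2)\le4/3$. By the van Trees inequality (Gill and Levit, 1995), any estimate of $\mu$ from $M$ samples has Bayes squared error at least $(I_0+4M/3)^{-1}$.

At round $t$ we have $M\le\sqrt T+2t$. Summing over $t\le T$ gives $c\ln T$. ∎

### C.2 Proof of Lemma 5

Let $R_t=\|\theta_t-\theta_{\rm PO}\|^2$. Projection is nonexpansive, so
$$\langle G_t,\theta_t-\theta_{\rm PO}\rangle\le\tfrac t4(R_t-R_{t+1})+\tfrac1t\|G_t\|^2.$$
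Also $-\langle B_t,\theta_t-\theta_{\rm PO}\rangle\le\|B_t\|^2+R_t/4$. Combining these with strong convexity gives
$$\mathbb E\,\mathrm{PR}(\theta_t)-\mathrm{PR}(\theta_{\rm PO})\le\tfrac{t-1}{4}\mathbb ER_t-\tfrac t4\mathbb ER_{t+1}+\tfrac1t\mathbb E\|G_t\|^2+\mathbb E\|B_t\|^2.$$
The first two terms telescope. ∎

## Appendix D. Proof of Lemma 6

We first analyze the differentiation rule for a single individual.

**Lemma D1.** *Let $\Phi(0)=0$, and let $\nabla\Phi$ be $\beta$-Lipschitz and bounded by $\beta$. For $x,\zeta\in\mathbb R^k$, put $Y=\omega\,(\Phi_L-\Phi_{L-1})(x+u\zeta)$. Then, for $2\le\alpha\le r$,*
$$|Y|\le\frac{5\beta r}{h}(1+\|x\|+\|\zeta\|),\qquad |\mathbb EY-\zeta^\top\nabla\Phi(x)|\le4\beta rh\|\zeta\|^2\Big(h\|\zeta\|\sqrt{ek/r}\Big)^{\alpha-2}.$$

*Proof.* Smoothness gives $|\Phi_j-\Phi|\le\beta4^{-j}/2$ for $j\ge0$. Hence $|\Phi_j-\Phi_{j-1}|\le\frac52\beta4^{-j}$ for $j\ge1$, and $|\Phi_0(z)|\le\beta(\frac12+\|z\|)$. This proves the first bound.

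For the second, let $\eta_j=2^{-j}h$. By (6),
$$\mathbb EY=\sum_{j\ge0}\frac1{\eta_j}\int(\Phi_j-\Phi_{j-1})(x+\eta_jy\zeta)\,d\mu_r(y).$$
The case $\zeta=0$ is immediate, so assume $\zeta\ne0$. Fix $j$ and a nonnegative $l\in\{j-1,j\}$, and set $f(y)=\Phi_l(x+y\zeta)$.

Split $\Xi$ into its components parallel and orthogonal to $\zeta$. This writes $f$ as the convolution of a function with $\beta\|\zeta\|^2$-Lipschitz derivative and a Gaussian density with standard deviation at least $2^{-j}/(\sqrt k\|\zeta\|)$. By the Hermite formula and Cauchy–Schwarz, the $i$th derivative of the standard Gaussian density has $L^1$ norm at most $\sqrt{i!}$. Therefore
$$|f''|\le\beta\|\zeta\|^2,\qquad |f^{(r+1)}|\le\beta\|\zeta\|^2\big(2^j\sqrt k\|\zeta\|\big)^{r-1}\sqrt{(r-1)!}.$$

The measure $\mu_r$ differentiates the Taylor polynomials of degrees $1$ and $r$ exactly. Moreover, $\sqrt{(r-1)!}/(r+1)!\le(r!)^{-1/2}\le(e/r)^{(r-1)/2}$. The two Taylor remainders thus give
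$$\Big|\frac1{\eta_j}\int f(\eta_jy)\,d\mu_r(y)-f'(0)\Big|\le\beta r\eta_j\|\zeta\|^2\min\Big\{1,\big(h\|\zeta\|\sqrt{ek/r}\big)^{r-1}\Big\}.$$
Apply $\min\{1,X^{r-1}\}\le X^{\alpha-2}$ and sum over $l$ and $j$, using $\sum_j\eta_j=2h$. The derivatives telescope to $\zeta^\top\nabla\Phi(x)$, because $\nabla\Phi_j\to\nabla\Phi$. ∎

*Proof of Lemma 6.* The matrices $dZ_l''o_l^\top$ are i.i.d., with mean $\mathbb EA$ and $L^p$ norm at most $3d$. For i.i.d. Euclidean vectors $X_l$ and $p\ge2$, symmetrization and the Khintchine–Kahane inequality give
$$\Big\|\frac1t\sum_{l\le t}(X_l-\mathbb EX_l)\Big\|_{L^p}\le2\sqrt{p/t}\,\|X_1\|_{L^p}.$$
Thus $\|\widehat A_t-\mathbb EA\|_{L^p}\le6d\sqrt{p/t}$. Since also $\|\widehat A_t-\mathbb EA\|\le2$, we obtain
$$\big\|\,\tau+\|\widehat A_t-\mathbb EA\|\,\big\|_{L^{2p}}\le\tau_t.\tag{9}$$

Condition on $\mathcal F_t$, and drop the index $t$ from $\alpha,r,h$. The mean of the first two terms of $G_t$ is
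$$\nabla\mathrm{PR}(\theta_t)-\mathbb E\big[(A-\widehat A_t)^\top\nabla\Phi(Z_0+A\theta_t)\mid\mathcal F_t\big].$$
For the individual drawn by the probe in Step 3, we have $Z_t'-u\widehat A_te_i=x+u\zeta$, where $x=Z_0+A\theta_t$ and $\zeta=(A-\widehat A_t)e_i$. Lemma D1 therefore yields
$$\|B_t\|\le4\sqrt d\,\beta rh\big(h\sqrt{ek/r}\big)^{\alpha-2}\big(\tau+\|\widehat A_t-\mathbb EA\|\big)^\alpha.$$

Square this bound and apply (9). Using $h^2\le r/(4e\tau_t^2\psi_t)$ and $\psi_t^\alpha=k^{\alpha-2}t$, we get
$$\mathbb E\|B_t\|^2\le Cr^3\,4^{-\alpha}\,\tau_t^2\,\frac{k^{\alpha-2}}{\psi_t^{\alpha-1}}\le C\,\frac{\tau_t^2\psi_t}{t}.$$

Finally, $x$ and $\zeta$ have bounded second moments, and the first two terms of $G_t$ are bounded. The first part of Lemma D1 gives $\mathbb E\|G_t\|^2\le Cr^2/h^2\le C(p^2+p\tau_t^2\psi_t)$. ∎

## Appendix E. Proofs of Theorems 1 and 2

### E.1 Lower Bounds

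By Lemma 4, we may assume $\tau>0$ in Theorem 1.

We first check that the populations (5) are admissible. In Cases II and III, truncation gives $\|Z_0\|\le1$. In Case I, each $w_i$ has density at most $\frac32\rho$, so Jensen's inequality gives $\|Z_0\|_{L^p}\le1$ for small $\sigma$. In Cases I and II, $\|A\|_{L^p}\le2vm^{1/p}=\tau/2$, so Assumption 3 holds. In Case III, $\mathbb E[A^\top A]\preceq(4mv^2/d)I_d\preceq I_d$, and $\|A\theta\|\le1$ on $Q_d$.

Next, choose $\delta$ so small that the minimizers in Lemma 3 lie in $\varrho Q_d$. In Case III this choice is independent of $d$, because $T\ge d^4$. The unconstrained minimizer is then $\theta_{\rm PO}$. Every $\theta\in\Theta$, feasible or not, satisfies
$$\mathrm{PR}(\theta)-\mathrm{PR}(\theta_{\rm PO})\ge\frac12\sum_{i\le D}(e_i^\top\theta-x_{s_i})^2.$$

The learner makes at most $3T$ queries. By Lemma 2, the chain rule and Pinsker's inequality, its transcripts under neighboring $\mathbf s,\mathbf s'$ are within total variation distance $1/2$ once $\delta$ is small. Draw $\mathbf s$ uniformly. For each $t$ and $i\le D$, the event $x_{s_i}\,e_i^\top\theta_t\le0$ then has probability at least $1/4$. Lemma 3 gives
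$$\max_{\mathbf s}\mathrm{Reg}(T)\ge\frac{TD}{8}\min_{\pm}x_{\pm\epsilon}^2\ge c\,Dv^2n.$$

In Cases I and II, the right side is at least $c\tau^2n^{1-2/p}T^{1/p}\ge c'\tau^2\psi_T$. Together with Lemma 4, this is the lower bound of Theorem 1. In Case III, the right side is at least $c'd\sqrt T$. ∎

### E.2 Upper Bounds

For Theorem 1, first suppose $p\le\ln T$. We have
$$\tau_t^2\psi_t\le2\tau^2\psi_t+24d\sqrt p,\qquad \sum_{t\le T}\frac{\psi_t}{t}\le\min\{2\sqrt T,\ pk^{1-2/p}T^{1/p}\}\le p\,\psi_T.$$
Each iterate is feasible and is played at most twice. Lemmas 5 and 6 give
$$\mathrm{Reg}(T)\le C\sum_{t\le T}\frac{p^2+p\tau^2\psi_t}{t}\le Cp^2(\ln T+\tau^2\psi_T).$$
If $p>\ln T$, run the algorithm with $p$ replaced by $\ln T\ge2$. Assumption 3 still holds, and $\psi_T$ increases by at most a factor $e$.

For Theorem 2, Cauchy–Schwarz and $\mathbb E[A^\top A]\preceq I_d$ show that $\nabla\mathrm{PR}$ is $2\beta$-Lipschitz. Draw $o_t$ uniformly from the unit sphere, probe at $\theta_t+h_to_t$, and run Step 5 with
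$$G_t=\frac d{h_t}\big(\ell(\theta_t+h_to_t;Z_t')-\ell(0;0)\big)o_t,\qquad h_t^2=\min\{1,d/\sqrt t\}.$$
The conditional mean of $G_t$ is the average of $\nabla\mathrm{PR}$ over the ball of radius $h_t$ around $\theta_t$ (Flaxman et al., 2005). Hence $\|B_t\|\le2\beta h_t$. Since the loss is Lipschitz and the data have bounded second moments, $\mathbb E\|G_t\|^2\le Cd^2/h_t^2$ with $C$ depending only on $\beta$.

Lemma 5 now gives regret at most $C(d^2\ln T+d\sqrt T)$, which is $O(d\sqrt T)$ for $T\ge d^4$. ∎
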